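\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Lower Bounds for Johnson-Lindenstrauss Transforms with Kronecker Signs: Kronecker Vectors versus General Vectors}
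\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kronecker fast Johnson-Lindenstrauss transform (KFJLT), analyzed by Jin, Kolda and Ward, multiplies a vector in $(\R^n)^{\otimes d}$ by a Kronecker product of random signs and then by an $m\times N$ matrix $\Psi$, where $N=n^d$. We ask how small $m$ can be if one fixed $\Psi$ must embed each set of $p$ points with distortion $1\pm\eps$, with probability at least $1/2$ over the signs. Let $d\ge2$ be fixed, $n$ large, $p\ge N$, $\eps\le1/2$ and $\eps^{-2}\log^{d+1}p\le n^{1/5}$.

Over all matrices, the optimal $m$ has order $\eps^{-2}\log^dp$ for general vectors and $\eps^{-2}\log p\,\log N$ for Kronecker vectors. Requiring the rows of $\Psi$ to be Kronecker products adds a term of order exactly $\eps^{-1}\log^dp\,\log N$ in both cases. Fourier rows, however they are chosen and weighted, require $m\gtrsim\eps^{-2}\log^dp\,\log N$ even for Kronecker vectors. This is tight up to a factor $\log^4(\eps^{-1}\log p)$. If also $\log p\ge\log^2n$, a single point set proves the last bound for all choices of rows and signs, so it applies to the KFJLT under every sampling distribution.
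\end{abstract}

\section{Introduction}

By the Johnson-Lindenstrauss lemma \cite{JL}, the norms of $p$ vectors can be preserved up to a factor $1\pm\eps$ in dimension $O(\eps^{-2}\log p)$. When the vectors are Kronecker products, one wants to embed them without writing out their coordinates. The maps that allow this are highly structured, and the structure costs extra dimensions. In this paper we determine how much of that cost comes from each part of the structure.

\subsection{Review of the KFJLT}

Let $N=n^d$, let $\xi_1,\dots,\xi_d\in\{\pm1\}^n$ be independent Rademacher vectors, and put $\zeta=\xi_1\otimes\dots\otimes\xi_d$. We study maps
\begin{equation}\label{eq:map}
\Phi=\Psi D_\zeta,\qquad \Psi\in\Cx^{m\times N},
\end{equation}
where $D_\zeta$ is the diagonal matrix with diagonal $\zeta$. We say that $\Phi$ \emph{embeds} $\sE\subset\R^N$ if
\[
\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\eps\|x\|_2^2\qquad\text{for all }x\in\sE .
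\]
In the KFJLT, which originates in \cite{BBK}, $\Psi$ consists of $m$ rescaled random rows of $F^{\otimes d}$, where $F$ is the $n\times n$ discrete Fourier matrix.

Jin, Kolda and Ward \cite{JKW} proved that about $\eps^{-2}\log^{2d-1}p\,\log N$ rows suffice for $p\ge N$ points. Their argument first fixes a matrix $\Psi$ with the restricted isometry property (RIP), and then shows that the signs alone handle each point set. Bamberger, Krahmer and Ward \cite{BKW} lowered the exponent $2d-1$ to $d$ within the same scheme. Both bounds carry further powers of $\log\log p$ and $\log(1/\eps)$.

\subsection{Our contribution: the cost of each layer of structure}

We take up two questions suggested by \cite{JKW}. Remark~2.3 there attributes the loss of embedding power to the Kronecker signs. How much loss do the signs force when $\Psi$ is chosen as well as possible? Section~5.2 there asks whether the bounds improve on Kronecker vectors, and reports experiments in which those vectors look like the worst case. Are they?

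Theorem~\ref{thm:main} answers both questions for fixed $d$, large $n$ and $p\ge N$, when $\log p$ and $1/\eps$ are at most small powers of $n$.
\begin{itemize}
\item For general vectors, the best fixed matrix has order $\eps^{-2}\log^dp$ rows, with no factor $\log N$. For Kronecker vectors it has order $\eps^{-2}\log p\,\log N$ rows.
\item Rows that are Kronecker products cost an additive term of order $\eps^{-1}\log^dp\,\log N$, for both kinds of input.
\item Fourier rows raise this term to at least order $\eps^{-2}\log^dp\,\log N$.
\end{itemize}
Thus Kronecker vectors are nearly the worst case for Fourier rows. They can be much easier for other matrices, including other matrices with Kronecker rows.

Our main tool is a two-sided estimate, valid for every $\Psi$. It shows that the quality of \eqref{eq:map} is determined by the action of $\Psi$ on \emph{boxes} $I_1\times\dots\times I_d$ with sides of order $\log p$ (Theorem~\ref{thm:box}).

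\subsection{Related work}

The closest work is \cite{BKW}, which extends the theorem of Krahmer and Ward \cite{KW} by showing that the RIP of order $O_d(\log^dp)$ is sufficient. That hypothesis alone forces order $\log^dp\,\log N$ rows in our range \cite{FR}, so it cannot give the optimum for general matrices. The same paper shows that the exponent $d$ is necessary for uniformly subsampled Hadamard matrices. We borrow from that example the device of placing all sign changes of one bad vector in the point set. To our knowledge, earlier lower bounds for \eqref{eq:map} with exponent $d$ do not cover arbitrary matrices or arbitrary choices of rows, and do not contain the factor $\eps^{-2}\log N$.

Other upper bounds for the KFJLT appear in \cite{AKK,MB}. Ahle et al.\ \cite{AKK} also show that $O_d(\eps^{-2}\log p+\eps^{-1}\log^dp)$ independent random Kronecker rows suffice when the whole matrix is drawn independently of the points, and they prove lower bounds for that distribution. Beretta and Musco \cite{BM} obtain nearly linear subspace embedding bounds for such matrices.

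Logarithmic factors in lower bounds are known for matrices close to the identity \cite{Alon} and for the RIP of randomly subsampled Hadamard matrices \cite{BLL}. We obtain ours by combining the Welch bound \cite{Welch} with the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. The proof of Theorem~\ref{thm:box} uses standard decoupling \cite[Chapter~6]{Ver} and a sampling step in the spirit of Maurey's empirical method \cite{Pis}. The appendix separates bounded terms from large ones, as is customary in covariance estimation \cite{ALPT}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:reduce} derives Theorem~\ref{thm:main} from the box estimate and from lower and upper bounds on boxes. The lower bounds are proved in Section~\ref{sec:lower} and the box estimate in Section~\ref{sec:moments}. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{sec:upper} contains the matching constructions.

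\subsection{Notation}

Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$. Coordinates of $\R^N$ are indexed by $\bi=(i_1,\dots,i_d)\in[n]^d$. The $i$-th \emph{slice} of a vector in mode $k$ consists of its entries with $i_k=i$. The set of \emph{Kronecker vectors} is $\sK=\{x_1\otimes\dots\otimes x_d:x_k\in\R^n\}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_{L_r}=(\E|X|^r)^{1/r}$. Given $\Psi$, we put
\[
A=\operatorname{Re}(\Psi^*\Psi)-\mathrm{Id},\qquad Q(x)=x^\top Ax=\|\Psi x\|_2^2-\|x\|_2^2\quad(x\in\R^N).
\]

\section{Main results for Kronecker signs}\label{sec:main}

\begin{definition}
A fixed matrix $\Psi\in\Cx^{m\times N}$ is \emph{$(p,\eps)$-good} for $\sX\subset\R^N$ if, for each $\sE\subset\sX$ with $|\sE|\le p$, the map $\Psi D_\zeta$ embeds $\sE$ with probability at least $1/2$.
\end{definition}

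We say that $\Psi$ has \emph{Kronecker rows} if each row is a Kronecker product of $d$ vectors in $\Cx^n$. Such a matrix can be applied to a Kronecker vector in $O(dmn)$ operations. We say that $\Psi$ has \emph{Fourier rows} if each row is a scalar multiple of a row of $F^{\otimes d}$. Our parameter range is
\begin{equation}\label{eq:range}
d\ge2,\qquad n\ge n_0(d),\qquad p\ge N,\qquad 0<\eps\le\tfrac12,\qquad \eps^{-2}\log^{d+1}p\le n^{1/5},
\end{equation}
where $n_0(d)$ is sufficiently large.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. Up to factors depending only on $d$, the least number of rows of a $(p,\eps)$-good matrix is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\sX=\R^N$ & $\sX=\sK$\\
\midrule
arbitrary rows & $\dfrac{\log^dp}{\eps^2}$ & $\dfrac{\log p\,\log N}{\eps^2}$\\[4mm]
Kronecker rows & $\dfrac{\log^dp}{\eps^2}+\dfrac{\log^dp\,\log N}{\eps}$ & $\dfrac{\log p\,\log N}{\eps^2}+\dfrac{\log^dp\,\log N}{\eps}$\\[2mm]
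\bottomrule
\end{tabular}
\end{center}
For Fourier rows and either choice of $\sX$, the least number $m$ satisfies
\begin{equation}\label{eq:fourier}
\frac{\log^dp\,\log N}{\eps^2}\;\lesssim\; m\;\lesssim\;\frac{\log^dp\,\log N}{\eps^2}\,\log^4\Big(\frac{\log p}{\eps}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The upper bound in \eqref{eq:fourier} is due to \cite{BKW} and is included for comparison.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main} the point set may depend on $\Psi$, though not on the signs. This is the guarantee provided by \cite[Theorem~3.2]{JKW} and \cite[Theorem~2.3]{BKW}. The table does not apply when $\Psi$ is redrawn independently of the points, since a Gaussian matrix then needs only $O(\eps^{-2}\log p)$ rows.
\end{remark}

For Fourier rows the dependence of the point set on $\Psi$ can be removed.

\begin{theorem}\label{thm:universal}
Assume \eqref{eq:range} and $\log p\ge\log^2n$. There is a set $\sE$ of at most $p$ Kronecker vectors with the following property. If $\Psi\in\Cx^{m\times N}$ has Fourier rows, and $\Psi D_\zeta$ embeds $\sE$ for at least one choice of $\xi_1,\dots,\xi_d\in\{\pm1\}^n$, then
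\[
m\ge c\,\eps^{-2}\log^dp\,\log N .
\]
\end{theorem}

\begin{remark}
With fewer rows, the KFJLT fails on $\sE$ with probability one. This remains so under nonuniform sampling, reweighting, or sampling that depends on the signs and on $\sE$. In particular, the factor $\log N$ cannot be removed from the bound of \cite{BKW}.
\end{remark}

\subsection{Kronecker-structured versus general vectors}

Dividing the bounds of Theorem~\ref{thm:main} gives the following comparison.

\begin{corollary}
Assume \eqref{eq:range}. Within each class of matrices, let $\rho$ be the optimal number of rows for $\R^N$ divided by the optimal number for $\sK$.
\begin{enumerate}
\item For arbitrary rows, $\rho\asymp\log^{d-1}p/\log N$.
\item For Kronecker rows, $\rho\asymp1$ if $\eps\ge1/\log N$, and $\rho\asymp\log^{d-1}p/\log N$ if $\eps\le\log^{1-d}p$.
\item For Fourier rows, $1\le\rho\lesssim\log^4(\eps^{-1}\log p)$.
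\end{enumerate}
\end{corollary}

\section{Bounding the embedding dimension in Theorem~\ref{thm:main}}\label{sec:reduce}

\subsection{Background review}

A matrix has the $(T,\delta)$-RIP if $|Q(x)|\le\delta\|x\|_2^2$ for every $T$-sparse $x$.

\begin{proposition}[{\cite[Theorem~1.1]{HR}}]\label{prop:HR}
Let $U$ be an $N\times N$ unitary matrix with entries of modulus $O(N^{-1/2})$. Let $N,T$ be sufficiently large and $\delta$ sufficiently small. For some
\[
m=O\big(\delta^{-2}T\log^2(T/\delta)\log^2(1/\delta)\log N\big),
\]
a sample of $m$ independent uniform rows of $U$, scaled by $\sqrt{N/m}$, has the $(T,\delta)$-RIP with probability $1-2^{-\Omega(\log N\log(T/\delta))}$.
\end{proposition}

We need a weaker property. Call $\sX\subset\R^N$ \emph{scalable} if it is closed under multiplying any slice by any real number. Both $\R^N$ and $\sK$ are scalable.

\begin{definition}
An \emph{$s$-box} is a set $I_1\times\dots\times I_d\subset[n]^d$ with all $|I_k|\le s$. We let $\delta_s(\Psi,\sX)$ be the least $\delta\ge0$ such that $|Q(x)|\le\delta\|x\|_2^2$ for every $x\in\sX$ supported in an $s$-box.
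\end{definition}

\subsection{Concentration inequality}

\begin{theorem}\label{thm:box}
Let $d,n\ge1$, let $\Psi\in\Cx^{m\times N}$, let $\sX$ be scalable and contain a nonzero vector, and let $r\ge2$ be an even integer. Then
\[
16^{-d}\,\delta_{4r}(\Psi,\sX)\le\sup_{x\in\sX,\ \|x\|_2=1}\|Q(D_\zeta x)\|_{L_r}\le27^d\,\delta_{4r}(\Psi,\sX).
\]
\end{theorem}

The proof is in Section~\ref{sec:moments}. An $s$-box has at most $s^d$ elements, so the upper bound recovers the sufficient condition of \cite{BKW} up to constants depending on $d$.

\begin{corollary}\label{cor:box}
Let $\sX$ be $\R^N$ or $\sK$.
\begin{enumerate}
\item[(a)] If $r\ge\log(2p)$ is even and $e\,27^d\delta_{4r}(\Psi,\sX)\le\eps$, then $\Psi$ is $(p,\eps)$-good for $\sX$.
\item[(b)] If $\Psi$ is $(p,\eps)$-good for $\sX$ and $2^{ds}\le p$, then $\delta_s(\Psi,\sX)\le\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), Theorem~\ref{thm:box} and Markov's inequality show that each point fails with probability at most $e^{-r}\le1/(2p)$.

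For (b), let $x\in\sX$ be supported in an $s$-box. Its orbit
\[
\mathcal O(x)=\{D_{\sigma_1\otimes\dots\otimes\sigma_d}\,x:\ \sigma_k\in\{\pm1\}^n\}\subset\sX
\]
has at most $2^{ds}$ elements. For every value of $\zeta$, the orbit contains $D_\zeta x$, which $\Psi D_\zeta$ sends to $\Psi x$. If the orbit is embedded for even one $\zeta$, then $|Q(x)|\le\eps\|x\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Define
\[
b=\Big\lfloor\frac{\log_2p}{4d}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_2n}{8d+16}\Big\rfloor .
\]
Under \eqref{eq:range} we have $b\asymp\log p$, $L\asymp\log N$, and
\begin{equation}\label{eq:bL}
1\le L\le b\le\tfrac12\sqrt n,\qquad \eps^{-2}b^dL\le n^{1/5},\qquad 2^{2db}\le\sqrt p .
\end{equation}
The next two propositions are proved in Section~\ref{sec:lower} and Appendix~\ref{sec:upper}.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:range} and let $\Psi\in\Cx^{m\times N}$.
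\begin{enumerate}
\item[(i)] If $\delta_{2b}(\Psi,\R^N)\le\eps$, then $m\gtrsim\eps^{-2}b^d$.
\item[(ii)] If $\delta_{2b}(\Psi,\sK)\le\eps$, then $m\gtrsim\eps^{-2}bL$.
\item[(iii)] If $\delta_{2b}(\Psi,\sK)\le\eps$ and $\Psi$ has Kronecker rows, then $m\gtrsim\eps^{-1}b^dL$.
\item[(iv)] If $\delta_{2b}(\Psi,\sK)\le\eps$ and $\Psi$ has Fourier rows, then $m\gtrsim\eps^{-2}b^dL$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:upper}
Let $d\ge2$ and $0<\eps\le1/2$, and let $s$ be an integer with $\max(2,\log n)\le s\le n$. There are real matrices with
\begin{enumerate}
\item[(i)] $\delta_s(\Psi,\R^N)\le\eps$ and $m\lesssim\eps^{-2}s^d$;
\item[(ii)] $\delta_s(\Psi,\sK)\le\eps$ and $m\lesssim\eps^{-2}s\log n$;
\item[(iii)] Kronecker rows, $\delta_s(\Psi,\sK)\le\eps$ and $m\lesssim\eps^{-2}s\log n+\eps^{-1}s^d\log n$;
\item[(iv)] Kronecker rows, $\delta_s(\Psi,\R^N)\le\eps$ and $m\lesssim\eps^{-2}s^d+\eps^{-1}s^d\log n$.
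\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A good matrix has $\delta_{2b}(\Psi,\sX)\le\eps$, by Corollary~\ref{cor:box}(b) and \eqref{eq:bL}. Since $\sK\subset\R^N$, Proposition~\ref{prop:lower} gives all the lower bounds.

For the upper bounds, let $r$ be the least even integer with $r\ge\log(2p)$. Put $s=4r\asymp\log p$ and $\eps'=\eps/(e\,27^d)$. Apply Proposition~\ref{prop:upper} with accuracy $\eps'$. For Fourier rows, apply Proposition~\ref{prop:HR} with $U=F^{\otimes d}$, $T=s^d$ and $\delta=c\eps'$. Corollary~\ref{cor:box}(a) shows that the resulting matrices are good.
\end{proof}

\section{Bounding the number of rows in Proposition~\ref{prop:lower}}\label{sec:lower}

\subsection{Proof ingredients}

The first ingredient is a form of the Welch bound.

\begin{lemma}\label{lem:welch}
Let $G$ be an $M\times M$ positive semidefinite matrix with diagonal entries at least $1/2$ and rank at most $R\le M/16$. Then the entries of $G-\mathrm{Id}$ have mean square at least $1/(16R)$.
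\end{lemma}

\begin{proof}
We have $\|G\|_F\ge\operatorname{tr}G/\sqrt R\ge M/(2\sqrt R)$ and $\|\mathrm{Id}\|_F=\sqrt M\le M/(4\sqrt R)$.
\end{proof}

The second ingredient produces every factor $\log N$ in our lower bounds. The colors will record signs or complex quadrants.

\begin{lemma}\label{lem:aligned}
Let $W$ be an $M\times M'$ array with $M\ge4^{d+2}L^2$. Suppose that its entries lie in $[0,2^{-d-2}n^{1/4}]$, have mean at least $1$, and are colored with at most $4^d$ colors. Then, for some $1\le\ell\le L$, there is a monochromatic subarray with $\ell$ rows and at least $M'/\sqrt n$ columns whose entries are all at least $L/(2\ell)$.
\end{lemma}

\begin{proof}
Write $\kappa=4^d$. For $j\ge0$, let $\theta_j$ be the fraction of entries in $[2^{j-1},2^j)$. Entries below $1/2$ contribute at most $1/2$ to the mean, so $\sum_j2^j\theta_j\ge1/2$. Hence $\theta_j\ge4^{-j-1}$ for some $j$. Put $\lambda=2^j$, and mark the entries in $[\lambda/2,\lambda)$ that have the most frequent color in this range. The marked entries have density
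\[
\theta\ge\frac1{4\kappa\lambda^2}.
\]
Set $\ell=\lceil L/\lambda\rceil$. Every marked entry is at least $L/(2\ell)$, so it remains to find $\ell$ rows with many common marked columns.

Suppose $\lambda\ge L$, so that $\ell=1$. The bound on the entries gives $\lambda\le2^{-d-1}n^{1/4}$, and therefore $\theta\ge n^{-1/2}$. A row with the most marked entries will do.

Suppose $\lambda<L$. Then $\ell\le2L/\lambda$ and $\theta M\ge4L^2/\lambda^2\ge2\ell$. Choose $\ell$ distinct rows uniformly at random. A column with $a$ marked entries is marked in all of them with probability $\binom a\ell/\binom M\ell\ge((a-\ell)_+/M)^\ell$. By convexity, the expected fraction of such columns is at least
\[
(\theta-\ell/M)^\ell\ge(\theta/2)^\ell\ge(8\kappa\lambda^2)^{-2L/\lambda}\ge(16\kappa)^{-2L}\ge n^{-1/2}.
\]
The third inequality uses $\lambda^{4/\lambda}\le4$ for $\lambda=1,2,4,\dots$, and the fourth uses the definition of $L$.
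\end{proof}

The last ingredient is polarization in each mode separately. Ordinary polarization is unavailable because $\sK$ is not closed under addition. For $u=\bigotimes_ku_k$ and $v=\bigotimes_kv_k$ in $\sK$, put
\[
\beta(u,v)=\sum_{\bi,\bj}A(\bi,\bj)\prod_{k=1}^d\frac{u_k(i_k)v_k(j_k)+v_k(i_k)u_k(j_k)}2 .
\]
This form is linear in each of the $2d$ factors, and $\beta(u,u)=Q(u)$.

\begin{lemma}\label{lem:polar}
If $\delta_{2b}(\Psi,\sK)\le\eps$ and all $u_k,v_k$ are $b$-sparse, then $|\beta(u,v)|\le\eps\|u\|_2\|v\|_2$.
\end{lemma}

\begin{proof}
We may take all factors to be unit vectors. For independent random signs $\sigma_1,\dots,\sigma_d$, expansion gives
\begin{equation}\label{eq:polar}
\beta(u,v)=2^{-d}\,\E\Big[\sigma_1\cdots\sigma_d\;Q\Big(\bigotimes_k(u_k+\sigma_kv_k)\Big)\Big].
\end{equation}
Each argument of $Q$ is a Kronecker vector supported in a $2b$-box. Hence $|\beta(u,v)|\le2^{-d}\eps\prod_k\E\|u_k+\sigma_kv_k\|_2^2=\eps$.
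\end{proof}

We also use that complex numbers $z_j$ lying in one closed quadrant satisfy
\begin{equation}\label{eq:quadrant}
\Big|\sum_jz_j\Big|\ge2^{-1/2}\sum_j|z_j| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

By \eqref{eq:bL} we may assume $m\le n^{1/5}$. For large $n$, any array with entries in $[0,Cn^{1/5}]$ satisfies the size condition on the entries in Lemma~\ref{lem:aligned}. Testing the hypothesis on standard basis vectors shows that the columns of $\Psi$ have squared norms in $[1/2,3/2]$. Note also that $\operatorname{Re}(\Psi^*\Psi)$ is positive semidefinite of rank at most $2m$.

\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:welch}, the entries of $A$ have mean square at least $1/(32m)$. Choose independent uniform boxes $B,B'$ with all sides equal to $b$. Then $\E\|A(B,B')\|_F^2\ge b^{2d}/(32m)$. On the other hand, $B\cup B'$ lies in a $2b$-box, so $\|A(B,B')\|\le\eps$ and $\|A(B,B')\|_F^2\le b^d\eps^2$. Thus $m\ge b^d/(32\eps^2)$.
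\end{proof}

\begin{proof}[Proof of (ii)]
This part uses only one mode. Let $A'$ be the principal submatrix of $A$ on the $n$ indices $(i,1,\dots,1)$. Every vector supported on these indices lies in $\sK$. Consequently each submatrix of $A'$ with at most $b$ rows and $b$ columns has norm at most $\eps$.

By Lemma~\ref{lem:welch}, the array $32m\,A'(i,j)^2$ has mean at least $1$, and its entries are at most $32m$. Color it by the sign of $A'(i,j)$ and apply Lemma~\ref{lem:aligned}. We obtain an $\ell\times b$ submatrix of $A'$, with $\ell\le L\le b$, whose entries have one sign and have squares at least $L/(64m\ell)$. Testing on constant vectors gives $\eps^2\ge bL/(64m)$.
\end{proof}

\begin{proof}[Proof of (iii)]
We construct a Kronecker vector whose factors are widely spread but which has large inner products with several rows at once.

Add zero rows so that there are $M=\max(m,4^{d+2}L^2)$ rows, and write $\Psi(t,\bi)=\prod_ka_{t,k}(i_k)$. The array $2M|\Psi(t,\bi)|^2$ has mean at least $1$ and entries at most $3M$. Color $(t,\bi)$ by the quadrants of the $d$ numbers $a_{t,k}(i_k)$. Lemma~\ref{lem:aligned} gives a monochromatic set $R\times T$ with
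\[
|R|=\ell,\qquad|T|\ge N/\sqrt n,\qquad|\Psi(t,\bi)|^2\ge\frac L{4M\ell}\quad\text{on }R\times T .
\]

The set $T$ need not be a box, so we pass to the product of its marginals. Let $\bi$ be uniform on $T$, let $v_k\in\R^n$ be the probability vector of $i_k$, and put $v=\bigotimes_kv_k$. For $t\in R$, \eqref{eq:quadrant} and Jensen's inequality give
\[
|(\Psi v)(t)|^2=\prod_k|\E\,a_{t,k}(i_k)|^2\ge2^{-d}\prod_k\big(\E|a_{t,k}(i_k)|\big)^2\ge2^{-d}\exp\big(\E\log|\Psi(t,\bi)|^2\big).
\]
Summing over $R$ yields
\begin{equation}\label{eq:large}
\|\Psi v\|_2^2\ge2^{-d-2}L/M .
\end{equation}

Each $v_k$ has entries at most $n^{d-1}/|T|\le n^{-1/2}\le1/b$. The probability vectors with entries at most $1/b$ form a polytope with vertices $b^{-1}\mathbf 1_I$, $|I|=b$. These vertices are $b$-sparse and have norm $b^{-1/2}$. Multilinearity and Lemma~\ref{lem:polar} therefore give $Q(v)=\beta(v,v)\le\eps b^{-d}$. Also $\|v\|_2^2\le n^{-d/2}\le\eps b^{-d}$ by \eqref{eq:bL}. Hence $\|\Psi v\|_2^2\le2\eps b^{-d}$, and \eqref{eq:large} implies
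\[
M\ge2^{-d-3}\eps^{-1}b^dL .
\]
Since $b^dL\ge L^3$, the right side exceeds $4^{d+2}L^2$ for large $n$. Thus $M=m$.
\end{proof}

\begin{proof}[Proof of (iv)]
Identify $[n]$ with $\Z_n$ and write $\mathrm e(a)=\exp(2\pi\sqrt{-1}\,a/n)$.

\emph{Step 1: the kernel.} There is a nonnegative measure $\mu$ on $\Z_n^d$, with at most $m$ atoms, such that
\[
\|\Psi x\|_2^2=\sum_{\bt}\mu(\bt)\Big|\sum_{\bi}x(\bi)\,\mathrm e(\bt\cdot\bi)\Big|^2 .
\]
Its mass is the common squared norm of the columns, hence at least $1/2$. For $x\in\sK$, the modulus on the right is unchanged by each reflection $t_k\mapsto-t_k$. Let $\bar\mu$ be the average of $\mu$ over the $2^d$ combinations of reflections, and put
\[
f(\bi)=\sum_{\bt}\bar\mu(\bt)\,\mathrm e(\bt\cdot\bi)-\mathbf 1_{\{\bi=0\}} .
\]
Then $f$ is real and even in each coordinate, and $Q(x)=\sum_{\bi,\bj}f(\bi-\bj)x(\bi)x(\bj)$ for $x\in\sK$. By \eqref{eq:polar} and evenness,
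\[
\beta(u,v)=\sum_{\bi,\bj}f(\bi-\bj)\,u(\bi)\overline{v(\bj)} .
\]
We use this formula to extend $\beta$ to complex vectors. Splitting each of the $2d$ factors into real and imaginary parts, Lemma~\ref{lem:polar} gives
\begin{equation}\label{eq:complex}
|\beta(u,v)|\le(\sqrt2)^{2d}\eps=2^d\eps
\end{equation}
whenever $u$ and $v$ are Kronecker products of $b$-sparse complex unit vectors. Finally, $(f(\bi-\bj))_{\bi,\bj}+\mathrm{Id}$ is positive semidefinite of rank at most $2^dm$. By Lemma~\ref{lem:welch}, $f$ has mean square at least $1/(2^{d+4}m)$.

\emph{Step 2: modulated boxes.} Let $w=\lfloor b/L\rfloor$, so that $b/2\le wL\le b$, and let
\[
B=\{0,\dots,w-1\}\times\{0,\dots,b-1\}^{d-1}.
\]
For $\omega,\bh\in\Z_n^d$, define the complex unit Kronecker vector
\[
g_{\omega,\bh}(\bi)=|B|^{-1/2}\,\mathrm e\big(\omega\cdot(\bi-\bh)\big)\,\mathbf 1_B(\bi-\bh).
\]
Then $\beta(g_{\omega,\bh},g_{\omega,\bh'})=\Gamma_\omega(\bh-\bh')$, where
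\[
\Gamma_\omega(\bh)=\sum_{\bj}\Delta(\bj)\,\mathrm e(\omega\cdot\bj)\,f(\bh+\bj),\qquad\Delta(\bj)=\frac{|B\cap(B+\bj)|}{|B|}.
\]
The function $\Delta$ has sum $|B|$ and at most $2^d|B|$ nonzero values, so $\sum_{\bj}\Delta(\bj)^2\ge2^{-d}|B|$. Parseval's identity in $\omega$ gives, for uniform $\omega$ and $\bh$,
\[
\E_{\omega,\bh}|\Gamma_\omega(\bh)|^2=\Big(\sum_{\bj}\Delta(\bj)^2\Big)\,\E_{\bh}f(\bh)^2\ge\gamma^2,\qquad\text{where }\gamma^2=\frac{|B|}{4^{d+2}m}.
\]
Fix $\omega,h_2,\dots,h_d$ for which the average over $h_1$ is at least $\gamma^2$.

\emph{Step 3: aligning translates.} For $0\le a<\lfloor n/w\rfloor$ and $j\in\Z_n$, put
\[
u^{(a)}=g_{\omega,(aw,h_2,\dots,h_d)},\qquad v^{(j)}=g_{\omega,(j,0,\dots,0)},\qquad Z(a,j)=\beta(u^{(a)},v^{(j)}).
\]
Since $Z(a,j)=\Gamma_\omega(aw-j,h_2,\dots,h_d)$, each row of the array $|Z|^2/\gamma^2$ has mean at least $1$. By \eqref{eq:complex}, its entries are at most $Cm$. Color by the quadrant of $Z(a,j)$. Lemma~\ref{lem:aligned} gives a set $R$ of $\ell\le L$ rows and at least $\sqrt n$ columns on which $Z$ lies in one quadrant and $|Z|^2\ge\gamma^2L/(2\ell)$.

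The vectors $u^{(a)}$ have disjoint supports. Since $2wL\le\sqrt n$, we can greedily select a set $T$ of $L$ of these columns for which the $v^{(j)}$ have disjoint supports. Put
\begin{equation}\label{eq:pair}
u=|R|^{-1/2}\sum_{a\in R}u^{(a)},\qquad v=|T|^{-1/2}\sum_{j\in T}v^{(j)} .
\end{equation}
In each sum only the first factor varies, and $wL\le b$. So $u$ and $v$ are Kronecker products of $b$-sparse unit vectors. By \eqref{eq:complex} and \eqref{eq:quadrant},
\[
2^d\eps\ge|\beta(u,v)|\ge\sqrt{\frac{\ell L}2}\cdot\gamma\sqrt{\frac L{2\ell}}=\frac{\gamma L}2 .
\]
Therefore $m\gtrsim\eps^{-2}|B|L^2\ge\frac12\eps^{-2}b^dL$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
The proof of Proposition~\ref{prop:lower}(iv) uses its hypothesis on $\delta_{2b}$ in only two ways. It tests one standard basis vector, and it uses \eqref{eq:complex} for pairs of the form \eqref{eq:pair}. In these pairs $1\le|R|,|T|\le L$, and the terms of each sum have disjoint supports.

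Allow all choices of $\omega,h_2,\dots,h_d,R,T$. This gives at most $N^2(n+1)^{2L}$ pairs. For one pair, \eqref{eq:complex} follows from $4^d$ applications of \eqref{eq:polar}. It therefore follows from the inequality $|Q(x)|\le\eps\|x\|_2^2$ at no more than $8^d$ vectors $x\in\sK$. These vectors are determined by the pair and are supported in $2b$-boxes.

Let $\mathcal T$ consist of all these vectors and one standard basis vector. The set $\mathcal T$ does not depend on $\Psi$. Since $L\le(\log_2n)/32$ and $n$ is large,
\[
|\mathcal T|\le1+8^dN^2(n+1)^{2L}\le\exp\big(\tfrac12\log^2n\big)\le\sqrt p .
\]
Take $\sE=\bigcup_{x\in\mathcal T}\mathcal O(x)$. By \eqref{eq:bL}, $|\sE|\le2^{2db}|\mathcal T|\le p$. If $\Psi D_\zeta$ embeds $\sE$ for some $\zeta$, then $|Q(x)|\le\eps\|x\|_2^2$ on $\mathcal T$, as in Corollary~\ref{cor:box}(b). The proof of (iv) now gives $m\gtrsim\eps^{-2}b^dL$.
\end{proof}

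\section{Bounding the moments in Theorem~\ref{thm:box}}\label{sec:moments}

We replace the sign vectors by sparse random vectors, one mode at a time. Each mode is sampled according to the slice norms of the vector left by the preceding replacements. This keeps the norm of that vector under control.

\subsection{Proof ingredients}

\begin{lemma}\label{lem:compare}
Let $q$ be a real quadratic form on $\R^n$ and $\xi$ a Rademacher vector. Let $\eta_1,\dots,\eta_n$ be independent bounded real random variables, independent of $\xi$, with $\E\eta_i^2=1$. Put $\tilde\xi(i)=\eta_i\xi(i)$. Then $\|q(\xi)\|_{L_r}\le3\|q(\tilde\xi)\|_{L_r}$ for every even $r\ge2$.
\end{lemma}

\begin{proof}
Write $q(u)=u^\top Mu$ with $M$ symmetric. For $I\subset[n]$, let $q_I(u)=\sum_{i\in I,\,j\notin I}M(i,j)u(i)u(j)$. Averaging over all $I$ gives
\[
q(\xi)=\operatorname{tr}M+4\cdot2^{-n}\sum_Iq_I(\xi).
\]
The first term satisfies $|\operatorname{tr}M|=|\E q(\tilde\xi)|\le\|q(\tilde\xi)\|_{L_r}$.

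For real coefficients $c_i$ we have $\E(\sum_ic_i\xi(i))^r\le\E(\sum_ic_i\tilde\xi(i))^r$. Indeed, only monomials with even exponents contribute, and $\E\eta_i^{2j}\ge1$. Apply this conditionally, first to the coordinates in $I$ and then to those outside $I$. It gives $\|q_I(\xi)\|_{L_r}\le\|q_I(\tilde\xi)\|_{L_r}$.

Finally, $4q_I(\tilde\xi)=q(\tilde\xi)-q(\tilde\xi')$, where $\tilde\xi'$ is obtained by negating the coordinates outside $I$. Since $\tilde\xi'$ has the same law as $\tilde\xi$, we get $4\|q_I(\tilde\xi)\|_{L_r}\le2\|q(\tilde\xi)\|_{L_r}$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}

\begin{proof}
Write $\nu(x)=\|Q(D_\zeta x)\|_{L_r}$. If $x$ is supported in a $4r$-box, then $D_\zeta x=x$ with probability at least $2^{-4rd}$. Thus $\nu(x)\ge16^{-d}|Q(x)|$, which is the lower bound.

For the upper bound put $h=2r$. For $0\le k\le d$, let $\sX_k$ consist of the vectors in $\sX$ that have at most $2h$ nonzero slices in each of the modes $k+1,\dots,d$. Let $\alpha_k$ be the least constant with $\nu(x)\le\alpha_k\|x\|_2^2$ on $\sX_k$. Then $\alpha_0\le\delta_{4r}(\Psi,\sX)$ and $\sX_d=\sX$. It suffices to prove $\alpha_k\le27\alpha_{k-1}$.

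\emph{Step 1: few slices.} Let $y\in\sX_k$ have $K$ nonzero slices in mode $k$. Split them into $J=\lceil K/h\rceil$ groups of at most $h$, and write $y=y_1+\dots+y_J$ accordingly. Scalability gives $y_i\pm y_j\in\sX_{k-1}$. By polarization,
\[
Q(D_\zeta y)=\frac14\sum_{i,j=1}^J\big[Q(D_\zeta(y_i+y_j))-Q(D_\zeta(y_i-y_j))\big].
\]
The triangle inequality and the parallelogram law give
\begin{equation}\label{eq:few}
\nu(y)\le\frac{\alpha_{k-1}}2\sum_{i,j=1}^J\big(\|y_i\|_2^2+\|y_j\|_2^2\big)\le\Big(1+\frac Kh\Big)\alpha_{k-1}\|y\|_2^2 .
\end{equation}

\emph{Step 2: sampling slices.} Let $x\in\sX_k$ be a unit vector, and let $\pi_i$ be the squared norm of its $i$-th slice in mode $k$. Indices with $\pi_i=0$ play no role and are omitted. Take independent Bernoulli variables $\chi_i$, independent of the signs, with means $\rho_i=\min(1,h\pi_i)$. Multiply the $i$-th slice of $x$ by $\eta_i=\chi_i/\sqrt{\rho_i}$, and call the result $y$. Then $y\in\sX_k$ has $K=\sum_i\chi_i$ nonzero slices in mode $k$, and
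\[
\|y\|_2^2=\sum_i\chi_i\max(\pi_i,1/h)\le1+K/h .
\]
With the other sign vectors fixed, $Q(D_\zeta x)$ is a quadratic form in $\xi_k$. Replacing $\xi_k(i)$ by $\eta_i\xi_k(i)$ turns it into $Q(D_\zeta y)$. Apply Lemma~\ref{lem:compare}, take $r$-th powers and average over the other signs. Together with \eqref{eq:few}, this gives
\[
\nu(x)^r\le3^r\,\E_\chi\,\nu(y)^r\le(3\alpha_{k-1})^r\,\E(1+K/h)^{2r}.
\]
Since $\sum_i\rho_i\le h$, every integer $j\ge1$ satisfies
\[
\E K^j=\sum_i\rho_i\,\E(1+K-\chi_i)^{j-1}\le h\,\E(1+K)^{j-1}.
\]
By induction, $\|K\|_{L_j}\le h+j-1$. Taking $j=2r=h$ gives $\|1+K/h\|_{L_{2r}}\le3$, and hence $\nu(x)\le27\alpha_{k-1}$.
\end{proof}

\section{Further discussions}\label{sec:discussion}

In the range \eqref{eq:range} and at constant accuracy, Theorem~\ref{thm:main} shows that subsampled Fourier matrices are optimal among all fixed matrices with Kronecker rows, up to a power of $\log\log p$. At higher accuracy other Kronecker rows do better. For general vectors they save a factor of order at least $\min(1/\eps,\log N)$ over every choice of Fourier rows. The matrices we use for this saving have dense random factors and do not come with an FFT.

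Three points remain open here. We have not closed the factor $\log^4(\eps^{-1}\log p)$ in \eqref{eq:fourier}. We do not know whether Theorem~\ref{thm:universal} needs the condition $\log p\ge\log^2n$. We also have not determined the dependence of the optimal row counts on $d$, and our threshold $n_0(d)$ is far above the mode sizes in the experiments of \cite{JKW}.

\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

We use the following published facts.
\begin{enumerate}
\item \emph{Nets} \cite[Chapter~4]{Ver}. The unit sphere of $\R^D$ has a $1/4$-net with at most $9^D$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the net.
\item \emph{Bernstein's inequality} \cite[Section~2.8]{BLM}. If $X_1,\dots,X_m$ are i.i.d.\ and $\E|X_1|^j\le\frac{j!}2V\kappa^{j-2}$ for all integers $j\ge2$, then their average differs from its mean by more than $\eps$ with probability at most $2\exp(-m\eps^2/(2V+2\kappa\eps))$.
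\item \emph{Hypercontractivity} \cite[Chapter~5]{BLM}. A polynomial $Y$ of degree $d$ in independent Rademacher variables satisfies $\|Y\|_{L_8}\le7^{d/2}\|Y\|_{L_2}$.
\item \emph{Talagrand's convex concentration} \cite[Chapter~7]{BLM}. If $g$ is convex and $\Lambda$-Lipschitz and $\xi$ is a Rademacher vector, then $\Prob(|g(\xi)-\E g(\xi)|>t)\le C\exp(-ct^2/\Lambda^2)$.
\item \emph{Tikhomirov's theorem} \cite[Corollary~2]{Tik}. Let $z_1,\dots,z_m\in\R^D$ be i.i.d., centered and isotropic, with $m\ge2D$ and $\E\langle z_1,x\rangle^8\le H$ for all unit $x$. With probability at least $1-1/D$,
\[
\Big\|\frac1m\sum_tz_tz_t^\top-\mathrm{Id}\Big\|\le C\Big(\frac1m\max_t\|z_t\|_2^2+H^{1/4}\sqrt{D/m}\Big).
\]
\end{enumerate}
It suffices to achieve $\delta_s\le C\eps$ in each part and then rescale $\eps$. There are at most $n^{ds}$ boxes with all sides equal to $s$, and every $s$-box lies in one of them.

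\begin{proof}[Proof of (i) and (ii)]
Give $\Psi$ independent $N(0,1/m)$ entries. For a fixed unit vector, $\Prob(|Q(x)|>\eps)\le2e^{-cm\eps^2}$.

For (i), take a union bound over a net in each box. There are at most $n^{ds}9^{s^d}$ vectors to test, and $s\log n\le s^d$.

For (ii), note that $Q(\bigotimes_kx_k)$ is a quadratic form in each factor. Replacing the factors by net points one at a time loses a factor $2^d$. Thus it suffices to test at most $(9n)^{ds}$ Kronecker products of $s$-sparse unit vectors.
\end{proof}

In the remaining parts, $\Psi$ has rows $m^{-1/2}z_t^\top$, where $z_t=a_{t,1}\otimes\dots\otimes a_{t,d}$ and all $a_{t,k}$ are independent Rademacher vectors.

\begin{proof}[Proof of (iii)]
Fix $s$-sparse unit vectors $x_k$, and let $X_t=\prod_k\langle a_{t,k},x_k\rangle^2$. Then $\E X_t=1$. For $j\ge2$, comparison with Gaussian moments gives $\E\langle a_{t,1},x_1\rangle^{2j}\le2^jj!$. For the other factors use $\langle a_{t,k},x_k\rangle^2\le s$ and $\E\langle a_{t,k},x_k\rangle^4\le3$. We obtain
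\[
\E X_t^j\le2^jj!\,(3s^{j-2})^{d-1}=4\cdot3^{d-1}\,j!\,(2s^{d-1})^{j-2}.
\]
Bernstein's inequality bounds $\Prob(|Q(\bigotimes_kx_k)|>\eps)$ by $2\exp(-cm\min(\eps^2,\eps s^{1-d}))$. A union bound over the test vectors from (ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of (iv)]
Put $D=s^d$ and $\tau=ds\log n+2$, so that $\tau\lesssim D$. Let
\[
m\ge C_0\big(\eps^{-2}D+\eps^{-1}s^{d-1}\tau\big)
\]
with $C_0=C_0(d)$ sufficiently large. Fix a box with all sides $s$ and restrict each $z_t$ to it. We show that $\|m^{-1}\sum_tz_tz_t^\top-\mathrm{Id}\|\le C\eps$ with probability at least $1-2e^{-\tau}$. This suffices, since $2n^{ds}e^{-\tau}<1$.

The restricted vectors are centered and isotropic, with $\|z_t\|_2^2=D$. For unit $x\in\R^D$ write $y_t(x)=\langle z_t,x\rangle$. Hypercontractivity gives $\E y_t(x)^8\le C$. Fix a $1/4$-net $\mathcal N$ with at most $9^D$ points.

\emph{Bounded terms.} For $\lambda\in\{1/\eps,4/\eps\}$, let $S_\lambda(x)=m^{-1}\sum_t\min(y_t(x)^2,\lambda)$. Then $0\le1-\E S_\lambda(x)\le\E y_1(x)^4/\lambda\le C\eps$. The summands have second moment at most $C$ and are bounded by $4/\eps$. By Bernstein's inequality, the event
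\[
\Omega=\big\{|S_\lambda(x)-1|\le C\eps\ \text{ for both values of $\lambda$ and all }x\in\mathcal N\big\}
\]
has probability at least $1-4\cdot9^De^{-cm\eps^2}\ge1-e^{-\tau}$.

\emph{Large terms.} Define
\[
P=\max_{x\in\mathcal N}\Big(\sum_t\big(|y_t(x)|-\eps^{-1/2}\big)_+^2\Big)^{1/2}.
\]
Every real $y$ satisfies
\begin{align}
(|y|-\eps^{-1/2})_+^2&\le y^2-\min(y^2,1/\eps),\label{eq:a}\\
0\le y^2-\min(y^2,4/\eps)&\le4(|y|-\eps^{-1/2})_+^2.\label{eq:b}
\end{align}
By Tikhomirov's theorem, with probability at least $3/4$ we have $m^{-1}\sum_ty_t(x)^2\le1+C\eps$ for all unit $x$. Intersecting this event with $\Omega$ and using \eqref{eq:a} gives
\begin{equation}\label{eq:median}
\Prob\big(P\le C\sqrt{\eps m}\big)\ge1/2 .
\end{equation}

To raise this probability, group the signs into the $d$ blocks $a^{(k)}=(a_{t,k})_{t\le m}$. With the other blocks fixed, $y_t(x)=\langle a_{t,k},w_t\rangle$ for a vector $w_t$ with $\|w_t\|_2\le s^{(d-1)/2}$. The quantity maximized in $P$ is the Euclidean distance from $(y_t(x))_t$ to a cube. So $P$ is convex and $s^{(d-1)/2}$-Lipschitz in each block. Both properties survive averaging over other blocks. Apply convex concentration conditionally to each of the $d$ differences
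\[
\E[P\mid a^{(1)},\dots,a^{(k)}]-\E[P\mid a^{(1)},\dots,a^{(k-1)}].
\]
A union bound gives $\Prob(|P-\E P|>t)\le C\exp(-ct^2/s^{d-1})$. Together with \eqref{eq:median}, this shows $\E P\le C\sqrt{\eps m}+Cs^{(d-1)/2}$. Hence, with probability at least $1-e^{-\tau}$,
\[
P\le C\sqrt{\eps m}+C\sqrt{s^{d-1}\tau}\le C'\sqrt{\eps m}.
\]

On the intersection of this event with $\Omega$, inequality \eqref{eq:b} gives
\[
\Big|\frac1m\sum_ty_t(x)^2-1\Big|\le|S_{4/\eps}(x)-1|+\frac{4P^2}m\le C\eps\qquad\text{for all }x\in\mathcal N .
\]
Passing from the net to the sphere completes the proof.
\end{proof}

\end{document}
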